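# Time-inconsistent households in competitive equilibrium: existence with sunspots and lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a continuous-time exchange economy with a finite horizon, complete markets, and a continuum of households of each of finitely many types. A household may be a group whose members differ in their utilities and their discounting, and it may buy life insurance. It cannot commit, so it follows a subgame perfect policy. We prove that a competitive equilibrium exists for concave utilities with power-type growth bounds, bounded discount rates, and a general filtration, under moment bounds on the aggregate endowment. The equilibrium may use a public sunspot and fairly priced private lotteries. The no-deviation condition holds at every date, except at off-path wealth levels that call for a lottery, where it holds on average over dates. Lotteries are not needed for CRRA utilities, and sunspots are not needed without aggregate risk. In general lotteries cannot be avoided: we exhibit a couple with smooth concave utilities and exponential discounting for which no representative-household equilibrium exists.

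## 1. Introduction

Merton [25] and Richard [26] solved the problem of an investor who consumes, invests and insures his life at given prices. For time-consistent investors the prices themselves can be explained: Duffie and Zame [9] and Karatzas, Lehoczky and Shreve [17] proved that a competitive equilibrium exists in continuous time. Such an equilibrium maximizes a weighted sum of utilities, so only finitely many weights have to be found.

Ekeland, Mbodji and Pirvu [11] pointed out that the typical investor is a household, and that households are time inconsistent. Spouses and heirs discount at different rates, and their influence depends on the horizon of the decision. Following [10] and [12], they replaced optimal strategies by subgame perfect ones, called policies, and constructed them when all members share one CRRA utility. They expected the theory to extend to concave utilities. They left open groups whose members have different utilities, and macroeconomic models with heterogeneous agents.

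At given prices, much has been done since. Mbodji [24] treats a general utility in the Black–Scholes market. Lü, Ma and Wang [19] solve the equilibrium HJB equation under uniform ellipticity. In the degenerate case they show that continuous solutions can fail to exist, and they construct set-valued ones [20]. These results concern one decision-maker in a given Markov environment.

Less is known about prices. In discrete time without uncertainty, Luttmer and Mariotti [22], [23] obtain equilibria with many consumers, and observe that time inconsistency creates a demand for lotteries; see also Herings and Rohde [15]. Gabrieli and Ghosal [13] give a three-period representative-agent economy with no equilibrium. The continuous-time models of Barro [3], Luttmer and Mariotti [21], Björk, Khapko and Murgoci [4] and Khapko [18] have a representative agent and are solved for special preferences. We know of no general existence theorem in continuous time. The welfare theorems are unavailable, and so is a theory of individual policies at arbitrary prices.

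The aim of this paper is to prove such a theorem. Under the assumptions of Section 2, our results are as follows.

- A competitive equilibrium exists, once a public sunspot and private lotteries are allowed (Theorem 4.1). We need no Markov structure, no ellipticity, and no smallness of the horizon or of the time inconsistency.
- For heterogeneous CRRA households, lotteries are unnecessary (Theorem 5.1). Without aggregate risk, sunspots are unnecessary and a bounded convex technology can be added (Theorem 5.2).
- With smooth utilities and an Itô endowment, the equilibrium we construct satisfies Breeden's consumption CAPM [5] (Proposition 5.3).
- There is an economy of identical couples, with or without a small aggregate risk, in which every equilibrium makes the couples unequal (Theorem 6.1).

We replace the HJB equation by an object that we call a *ladder*. It is a countable, totally ordered family of consumption plans that satisfy inequalities of Afriat's type [1] at every date. Along each plan, marginal utility divided by the state price density has a Lipschitz logarithm. Ladders therefore form a compact set, and their defining inequalities survive weak limits. Every ladder generates a policy.

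Several ingredients are borrowed. The bounded effective discount rate behind the Lipschitz property appears in [24]. Lotteries are used to restore concavity in [22] and by Chatterjee and Eyigungor [7]. Public randomization is used to restore existence by Harris, Reny and Robson [14]. Our weak formulation follows the one that Carmona, Delarue and Lacker [6] use for mean field games. Smoothing a discontinuous map by a partition of unity is a standard device; compare [8]. The couple of Section 6 has a declining temptation in the sense of Banerjee and Mullainathan [2].

**Organization of the paper.** Section 2 sets up the economy. Section 3 introduces ladders and the value function. Section 4 proves the main result. Section 5 treats CRRA utilities, production and asset prices. Section 6 gives the counterexample and Section 7 concludes. Two lemmas are proved in the Appendix.

## 2. The Model

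### 2.1 Information and endowments

Fix $T<\infty$ and a filtered probability space $(\Omega,\mathcal F_T,\mathbb F,P)$ satisfying the usual conditions, with $\mathcal F_T$ countably generated up to null sets.

The letter $\Gamma$ denotes a random variable $\Gamma\ge1$ with finite moments of all orders. It may change from line to line. A positive random variable or process is *moderate* if it lies between $\Gamma^{-1}$ and $\Gamma$. A geometric Brownian motion is an example.

There is one perishable good. There are $K$ types of households, each of unit mass. Type $k$ receives a progressively measurable endowment $w^k\ge0$, which is not almost everywhere zero. We assume that $w=\sum_k w^k$ is moderate.

### 2.2 Utility functions

At date $t$ a household ranks spending streams by $E_t\int_t^T U(t,s,c_s)\,ds$. The function $U$ depends on the type, whose index we omit when possible.

**Assumption 2.1.** $U$ is a Borel function on $\{0\le t\le s\le T\}\times(0,\infty)$, and there are constants $C,m\ge1$ and $L\ge 0$ with the following properties.

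(a) $u(s,\cdot)\triangleq U(s,s,\cdot)$ is strictly concave and $C^1$. Its derivative maps $(0,\infty)$ onto $(0,\infty)$, and the inverse $I(s,\cdot)$ of the derivative satisfies
$$C^{-1}\min(y^{-m},y^{-1/m})\le I(s,y)\le C\max(y^{-m},y^{-1/m}).\tag{2.1}$$

(b) For $t,t'\le s$ and $c<c'$,
$$U(t',s,c')-U(t',s,c)\le e^{L|t-t'|}\,[U(t,s,c')-U(t,s,c)].\tag{2.2}$$

Condition (b) says that discount rates are bounded. It makes $U(t,s,\cdot)$ continuous and increasing, but not necessarily concave for $t<s$. We normalize $U(t,s,1)=0$, which changes no ranking. Then, for some constant $C'$,
$$|U(t,s,c)|\le C'(c+c^{-m}),\qquad |U(t,s,c)-U(t',s,c)|\le C'|t-t'|(c+c^{-m}).\tag{2.3}$$

**Example 2.2 (groups and life insurance).** Let member $j$ have utility $u_j$ and be present at date $s$ with weight $n_j(s)\ge0$. Let $h_j(s-t)$ be the product of that member's discount factor and Pareto weight. The group in office at date $s$ divides its spending $c$ by maximizing $\sum_j n_j(s)h_j(0)u_j(c_j)$ subject to $\sum_j n_j(s)c_j=c$. Thus
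$$U(t,s,c)=\sum_j n_j(s)\,h_j(s-t)\,u_j(c_j(s,c)).$$

Each $c_j$ increases with $c$, so (b) holds if each $\log h_j$ is $L$-Lipschitz. Moreover $I(s,y)=\sum_j n_j(s)(u_j')^{-1}(y/h_j(0))$. So (a) holds if $\sum_jn_j$ and the relative risk aversions are bounded above and away from zero.

For the model of [11] with fair insurance and no terminal wealth, take two members. The insured has $n_1$ equal to the survival probability. The heirs, who consume the legacy when it is paid, have $n_2$ equal to the density of the time of death. Spending is then measured per household of the initial cohort.

### 2.3 The markets

An *extension* is an enlargement of the probability space with filtrations $\mathbb F\subset\mathbb G\subset\mathbb H$, satisfying the usual conditions, such that $\mathbb F$-martingales are $\mathbb G$-martingales and $\mathbb G$-martingales are $\mathbb H$-martingales.

The public filtration $\mathbb G$ may contain a sunspot, which reveals nothing about future fundamentals. The filtration $\mathbb H$ adds the private lotteries of a typical household. These are thought of as conditionally independent across households, so per capita quantities are conditional expectations given $\mathcal G_T$. We write $E_t=E[\,\cdot\,|\mathcal H_t]$.

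Markets are complete. The state price density $\xi$ is moderate and $\mathbb G$-progressive, so private risks are priced fairly. A *plan* on $[t,T]$ is a moderate $\mathbb H$-progressive process $c$. Its wealth, in date-zero units, and its utility to the self of date $\tau\le t$ are
$$X^c_t=E_t\int_t^T\xi_sc_s\,ds,\qquad J^c(\tau,t)=E_t\int_t^TU(\tau,s,c_s)\,ds.$$
We take $X^c$ right-continuous. The plan determines the portfolio, which is the one that replicates $X^c$. A *wealth at date* $t<T$ is a moderate $\mathcal H_t$-measurable variable $x$. Each such $x$ is the wealth of some plan.

### 2.4 Time-consistent strategies

**Definition 2.3.** A *rule* is a family $(\mathcal P_t)_{t<T}$, where $\mathcal P_t$ is a set of plans on $[t,T]$, such that:

- **(R1)** for $t\le s<T$, plans of $\mathcal P_t$ restrict to plans of $\mathcal P_s$;
- **(R2)** two plans of $\mathcal P_t$ coincide on the event where their wealths at $t$ coincide;
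- **(R3)** every wealth $x$ at $t$ has a *bracket*: plans $c^\pm\in\mathcal P_t$ with wealths $X_t^-\le x\le X_t^+$, such that no plan of $\mathcal P_t$ has wealth in $(X_t^-,X_t^+)$ with positive probability.

A household with wealth $x$ follows $c^\pm$ with probabilities $\pi^\pm$, chosen so that $\pi^-X_t^-+\pi^+X_t^+=x$. This is a fair lottery. On the event $\mathcal N_t(x)=\{x\in\{X^-_t,X^+_t\}\}$ no lottery is needed. By (R1) and (R2), past choices affect behaviour only through current wealth.

Set
$$f(\tau,t,x)=\sum_\pm\pi^\pm J^{c^\pm}(\tau,t),\qquad v(t,x)=f(t,t,x),\qquad f(\tau,T,\cdot)=0.$$
By (R2) and (R3), neither $f$ nor $\mathcal N_t(x)$ depends on the choice of bracket.

Suppose that the self of date $t$ follows a plan $c$ until $s=(t+\epsilon)\wedge T$, and that later selves apply the rule to the wealth they inherit. Its gain is
$$G^c(t,\epsilon)=E_t\Big[\int_t^sU(t,r,c_r)\,dr+f(t,s,X_s^c)\Big]-v(t,X_t^c).$$

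**Definition 2.4.** A rule is a *policy* if:

- **(P1)** for every $t<T$ and every wealth $x$ at $t$ there is an $\mathcal H_t$-measurable $\lambda>0$ with $v(t,x')\le v(t,x)+\lambda(x'-x)$ for all wealths $x'$ at $t$;
- **(P2)** for every plan $c$ on $[0,T]$ and every $t<T$, $\ E[G^c(t,\epsilon)^+1_{\mathcal N_t(X^c_t)}]=o(\epsilon)$;
- **(P3)** for every plan $c$ on $[0,T]$, the upper integral $\int_0^TE[G^c(t,\epsilon)^+]\,dt$ is $o(\epsilon)$.

Condition (P1) says that no fair lottery improves on the rule. Condition (P2) is the equilibrium condition of [10] and [11]. It applies at every date along every plan of the rule. Condition (P3) also covers the wealth levels that call for a lottery. It says that, on average over dates, postponing the lottery does not pay.

### 2.5 Competitive equilibrium

**Definition 2.5.** A *competitive equilibrium* consists of an extension, a state price density $\xi$, and for each type a policy $\mathcal P^k$ and a plan $c^k\in\mathcal P^k_0$, such that:

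- **(E1)** $X_0^{c^k}$ maximizes $E\,v^k(0,x)$ among the wealths $x$ at date $0$ with $Ex\le E\int_0^T\xi w^k\,ds$;
- **(E2)** $\sum_kE[c_t^k\,|\,\mathcal G_T]=w_t$ for almost every $t$.

In (E1), the first self trades before any date-zero signal or lottery is drawn.

## 3. The Value Function

Fix an extension, a state price density $\xi$ and a type. A positive process $\Lambda$, called a multiplier, determines the spending $I(s,\xi_s\Lambda_s)$.

**Definition 3.1.** A *ladder* is a countable family of moderate $\mathbb H$-adapted multipliers $\Lambda^a$, called rungs, with the following properties. Each $\Lambda^a$ is defined on an interval $[t_a,T]$, with $t_a<T$ deterministic, and $\log\Lambda^a$ has $L$-Lipschitz paths. Write $c^a$, $X^a$, $J^a$ for its spending, wealth and utility. For each $t<T$, almost surely, the rungs with $t_a,t_b\le t$ satisfy:

- **(L1)** the values $\Lambda^a_t$ are dense in $(0,\infty)$;
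- **(L2)** $E_t\int_t^T\xi|c^a-c^b|\,ds=|X_t^a-X_t^b|$;
- **(L3)** $J^b(t,t)-J^a(t,t)\le\Lambda_t^a\,(X_t^b-X_t^a)$.

By (L2), the richer of two rungs spends more at all later dates. By (L3), the points $(X^a_t,J^a(t,t))$ lie on the graph of a concave function, with slopes $\Lambda^a_t$. This function will be $v(t,\cdot)$. The wealths $X^a_t$ need not be dense, and $v(t,\cdot)$ is affine on the gaps between them.

**Lemma 3.2.** For every ladder there is a policy such that $c^a\in\mathcal P_t$ whenever $t_a\le t$, and
$$v(t,x)\le v(t,X^a_t)+\Lambda^a_t(x-X^a_t)\quad\text{for every wealth $x$ at $t$}.\tag{3.1}$$

Appendix A contains the proof.

## 4. Main Result

**Theorem 4.1.** Let the endowments be as in Section 2.1, and let every type satisfy Assumption 2.1. Then there is a competitive equilibrium in the sense of Definition 2.5. In it,
$$u_k'(t,c_t^k)=\xi_t\Lambda_t^k,$$
where $\Lambda^k_0$ is a constant and $\log\Lambda^k$ has $L$-Lipschitz paths.

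We first build ladders on a finite tree. We then clear the markets, and finally refine the tree.

### 4.1 Ladders on a finite tree

Fix $n$, and let $\Delta=T2^{-n}$ and $t_i=i\Delta$. We call a date dyadic if it belongs to one of these grids. For each dyadic $t$, choose a sequence of events that generates $\mathcal F_t$ up to null sets. Let $\mathcal F^n_{t_i}$ be generated by the first $n$ events chosen for each of $t_0,\dots,t_i$. After a null set is removed, all atoms of these finite algebras have positive probability.

A *node* is a pair $(i,B)$ with $i<2^n$ and $B$ an atom of $\mathcal F^n_{t_i}$. A *step multiplier* $\sigma$ from $(i,B)$ assigns a positive number to this node and to each of its descendants. We view it as a process on $[t_i,T]\times B$ that is constant on each grid interval. Its first value is denoted by $\lambda(\sigma)$.

Given a moderate measurable process $\xi$ on $\Omega$, not necessarily adapted, put $c^\sigma_s=I(s,\xi_s\sigma_s)$ and, for $j\le i$,
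$$X(\sigma)=E\Big[\int_{t_i}^T\xi_s c_s^\sigma\, ds\,\Big|\,B\Big],\qquad J_j(\sigma)=E\Big[\int_{t_i}^TU(s\wedge t_{j+1},s,c^\sigma_s)\,ds\,\Big|\,B\Big].$$

**Lemma 4.2.** There are closed sets $\mathcal S(i,B)$ of step multipliers such that:

(a) $\mathcal S(i,B)$ is totally ordered for the coordinatewise order;

(b) $\lambda(\sigma)$ takes every positive value on $\mathcal S(i,B)$;

(c) the restriction $\sigma'$ of $\sigma\in\mathcal S(i,B)$ to a child $(i+1,B')$ lies in $\mathcal S(i+1,B')$, and $|\log\lambda(\sigma')-\log\lambda(\sigma)|\le L\Delta$;

(d) $J_i(\sigma')-J_i(\sigma)\le\lambda(\sigma)\,(X(\sigma')-X(\sigma))$ for all $\sigma,\sigma'\in\mathcal S(i,B)$.

Appendix B contains the proof. No continuity in $\xi$ is claimed, and none will be needed.

### 4.2 Proof of Theorem 4.1

**Step 1: a compact space.** Fix a constant $M>0$, to be chosen in Step 5. The rungs will be indexed by the pairs $a=(t_a,\ell_a)$, with $t_a<T$ dyadic and $\ell_a$ rational, and by one more symbol $*$, with $t_*=0$. The rung $*$ is the one that households actually follow.

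Let $\mathcal Z$ be the set of families $z=(A^{k,a},o^{k,a,b})$ of the following kind:

- $A^{k,a}$ is an $L$-Lipschitz function on $[0,T]$;
- $A^{k,a}=\ell_a$ on $[0,t_a]$ if $a\ne *$, and $A_0^{k,*}\in[0,M]$;
- $o^{k,a,b}\in\{-1,1\}$.

The functions are logarithms of multipliers, and the signs record the order of the rungs. With the product of the uniform topologies, $\mathcal Z$ is compact and metrizable. So is the set $\mathcal M$ of probability measures on $\mathcal Z$.

Let $z^t$ be obtained by stopping the functions at $t$ and resetting $o^{k,a,b}$ to $1$ when $t_a\vee t_b>t$. Let $\mu^t$ be the image of $\mu\in\mathcal M$ under the continuous map $z\mapsto z^t$.

For $\mu\in\mathcal M$, define the price $\Xi_s(\omega,\mu)$ as the unique solution $\xi$ of
$$\sum_k\int I_k\big(s,\xi\exp A_s^{k,*}\big)\,\mu(dz)=w_s(\omega).\tag{4.1}$$
It is continuous in $\mu$ and depends on $\mu$ only through $\mu^s$. By (2.1) it is moderate, uniformly in $\mu$. Put $c^{k,a}_s=I_k(s,\Xi_s\exp A^{k,a}_s)$ and, for $t\ge t_a\vee t_b$,
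$$\Psi_k=\int_0^T\Xi_s\,(c_s^{k,*}-w_s^k)\,ds,$$
$$D^{k,a,b}_t=\int_t^T\Big[U_k(t,s,c^{k,b}_s)-U_k(t,s,c^{k,a}_s)-\exp(A^{k,a}_t)\,\Xi_s\,(c^{k,b}_s-c^{k,a}_s)\Big]ds.$$
These functions of $(\omega,\mu,z)$ are continuous in $(\mu,z)$, and each is bounded by some $\Gamma(\omega)$. The first measures excess spending. The second measures the failure of (L3).

**Step 2: approximate equilibria.** Fix $n$. Let $\mathcal C$ be the set of pairs $p=(\mu,\ell)$, where $\mu:\Omega\to\mathcal M$ is $\mathcal F^n_T$-measurable and $\ell\in[0,M]^K$. It is compact, convex and metrizable.

For each $p$, apply Lemma 4.2 to each type with the price $\Xi(\omega,\mu(\omega))$. If $t_a$ is on the grid, choose at each node of date $t_a$ an element of $\mathcal S$ with first value $\exp\ell_a$, or $\exp\ell^k$ when $a=*$. This gives a step process $\sigma^{k,a}$ on $[t_a,T]$.

Let $A^{k,a}$ be piecewise linear, equal to $\log\sigma^{k,a}_{t_a}$ on $[0,t_a]$ and to $\log\sigma^{k,a}_{t_i}$ at $t_{i+1}$ for $t_i\ge t_a$. By (c), it is $L$-Lipschitz and stays within $L\Delta$ of $\log\sigma^{k,a}$. Let $o^{k,a,b}=1$ if $\sigma^{k,a}\ge\sigma^{k,b}$ as elements of $\mathcal S$ at the node of date $t_a\vee t_b$, and $o^{k,a,b}=-1$ otherwise. By (a),
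$$o^{k,a,b}\,(A^{k,a}-A^{k,b})\ge-2L\Delta\quad\text{on }[t_a\vee t_b,T].\tag{4.2}$$
For indices off the grid, take constant functions and the sign $1$.

We have defined a map $z(p):\Omega\to\mathcal Z$ such that $z(p)^t$ is $\mathcal F^n_t$-measurable at every grid date $t$. Let $\psi(p)=E\,\Psi(\omega,\mu,z(p))\in\mathbb R^K$.

Cover $\mathcal C$ by finitely many small open balls with centres $p_j=(\mu_j,\ell_j)$, and let $(\varphi_j)$ be a subordinate partition of unity. Write $z_j=z(p_j)$, and let $\Pi$ be the projection onto $[0,M]^K$. The map
$$p\mapsto\Big(\sum_j\varphi_j(p)\,\delta_{z_j},\ \Pi\big(\ell+\sum_j\varphi_j(p)\psi(p_j)\big)\Big)$$
is continuous from $\mathcal C$ to $\mathcal C$. By Schauder's theorem it has a fixed point $(\mu^n,\ell^n)$. Thus, for some deterministic weights $\theta_j$,
$$\mu^n=\sum_j\theta_j\delta_{z_j},\qquad \ell^n=\Pi\Big(\ell^n+\sum_j\theta_j\psi(p_j)\Big).\tag{4.3}$$
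We take the balls so small that, whenever $\theta_j>0$, we have $|\ell_j-\ell^n|\le1/n$ and $\operatorname{dist}(\mu_j(\omega),\mu^n(\omega))\le1/n$ for all $\omega$. By (4.3), $(\mu^n)^t$ is $\mathcal F^n_t$-measurable at grid dates.

**Step 3: the extension.** We use the compactness theorem for stable convergence [16], in the following form. Since $\mathcal M$ is compact and metrizable, there are a subsequence and a probability $\hat P$ on $\Omega\times\mathcal M$, with first marginal $P$, such that
$$E\,g(\omega,\mu^n(\omega))\to\int g\,d\hat P$$
whenever $g$ is measurable in $\omega$, continuous in $\mu$, and bounded by an integrable function of $\omega$. We may also assume that $\ell^n\to\ell$.

On $\Omega\times\mathcal M\times\mathcal Z$ put $\bar P=\hat P(d\omega,d\mu)\,\mu(dz)$. If $g$ is dominated in the same way and continuous in $(\mu,z)$, then $\int g\,\mu(dz)$ is continuous in $\mu$. Hence
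$$\sum_j\theta_j\,E\,g(\omega,\mu^n,z_j)\to\bar E g.\tag{4.4}$$

Let $\mathcal G^0_t=\mathcal F_t\vee\sigma(\mu^t)$ and $\mathcal H^0_t=\mathcal G^0_t\vee\sigma(z^t)$. Let $\mathbb G$ and $\mathbb H$ be their usual augmentations.

Given $(\omega,\mu)$, the law of $z^t$ is $\mu^t$, which is $\mathcal G^0_t$-measurable. Therefore $\bar E[Y|\mathcal H^0_t]=\bar E[Y|\mathcal G^0_t]$ for bounded $\mathcal G_T$-measurable $Y$.

Next let $t$ be dyadic, and let $Y$ be bounded and $\mathcal F_T$-measurable with $E[Y|\mathcal F_t]=0$. For $B\in\mathcal F_t$, continuous $g$ and large $n$, we have $E[Y1_B\,g((\mu^n)^t)]=0$. In the limit this gives $\bar E[Y|\mathcal G^0_t]=0$.

Taking right limits in $t$, we conclude that we have an extension. The process $\xi_s=\Xi_s(\omega,\mu)$ is moderate and $\mathbb G$-progressive.

**Step 4: the limit is a ladder.** Fix a type and put $\Lambda^a=\exp A^a$. Property (L1) holds because the rungs start from a dense set of dates and values and have $L$-Lipschitz logarithms.

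By (4.2) and (4.4), $o^{a,b}(A^a-A^b)\ge0$ on $[t_a\vee t_b,T]$ almost surely. So $c^a-c^b$ keeps one sign on this interval, and that sign is known at date $t_a\vee t_b$. This gives (L2).

For (L3), let $t<T$ be dyadic with $t\ge t_a\vee t_b$, let $n$ be large, and write $D=D_t^{a,b}$. Define $\tilde D_j$ from $D(\omega,\mu_j,z_j)$ by two replacements. The multipliers $\exp A^a$ and $\exp A^b$ are replaced by the step processes, and $U(t,s,\cdot)$ is replaced by $U(s\wedge(t+\Delta),s,\cdot)$. By Lemma 4.2 (c) and (d),
$$E[\tilde D_j\,|\,\mathcal F^n_t]\le0.$$

Let $r_n=\max_{j:\theta_j>0}|\tilde D_j-D(\omega,\mu^n,z_j)|$. For fixed $\omega$, the prices and multipliers involved stay in a compact subset of $(0,\infty)$. The effect of the two replacements therefore tends to zero uniformly in $j$, by (2.3), uniform continuity for each $s$, and dominated convergence in $s$. The effect of replacing $\mu_j$ by $\mu^n$ tends to zero by uniform continuity of $D(\omega,\cdot,\cdot)$. Since $r_n\le\Gamma$, we get $Er_n\to0$.

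Take $B\in\bigcup_n\mathcal F^n_t$ and a continuous $g\ge0$. For large $n$, the variable $1_B\,g((\mu^n)^t,z_j^t)$ is $\mathcal F^n_t$-measurable. So (4.4) yields
$$\bar E\big[1_B\,g(\mu^t,z^t)\,D\big]\le0.$$
Finite sums of such test functions are dense in the positive cone of $L^2(\mathcal H^0_t)$. Hence $\bar E[D_t^{a,b}|\mathcal H^0_t]\le0$.

For an arbitrary $t\in[t_a\vee t_b,T)$, take dyadic $t'\downarrow t$ with $t'>t$. Then $\mathcal H_t\subset\mathcal H^0_{t'}$ up to null sets, and $D^{a,b}_{t'}\to D^{a,b}_t$ in $L^1$. Thus $E_tD_t^{a,b}\le0$, which is (L3).

Lemma 3.2 now provides a policy $\mathcal P^k$ for each type, with $c^k\triangleq c^{k,*}\in\mathcal P^k_0$.

**Step 5: markets and budgets.** Condition (E2) is equation (4.1).

Let $\psi_k=\bar E\Psi_k$. As in Step 4, $\sum_j\theta_j\psi(p_j)\to\psi$. So (4.3) gives $\ell=\Pi(\ell+\psi)$, and (4.4) gives $A_0^{k,*}=\ell^k$ almost surely. By (E2), $\sum_k\psi_k=0$.

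Suppose that $\psi\ne0$. Then $\psi_k<0<\psi_{k'}$ for some $k$ and $k'$, which forces $\ell^k=0$ and $\ell^{k'}=M$. From (4.1),
$$\min_{i}I_i(s,\xi_se^{LT})\le w_s\le\sum_iI_i(s,\xi_se^{-LT}).$$
By (2.1), $\Gamma_0^{-1}\le\xi\le\Gamma_0$ for a variable $\Gamma_0$ on $\Omega$ that has all moments and does not depend on $M$. Therefore
$$\psi_{k'}\le E\int_0^T\Gamma_0\,I_{k'}\big(s,\Gamma_0^{-1}e^{M-LT}\big)\,ds-E\int_0^T\Gamma_0^{-1}w_s^{k'}\,ds.$$
We choose $M$ at the outset so large that the right side is negative for every type. This contradicts $\psi_{k'}>0$.

Hence $\psi=0$, and every budget is balanced. Since $\Lambda_0^{k,*}=\exp\ell^k$ is a constant, taking expectations in (3.1) gives (E1). $\square$

**Remark 4.3.** Steps 1 to 4 remain valid when $\Xi$ is a given moderate $\mathbb F$-progressive process. So a household satisfying Assumption 2.1 has a policy, on some extension, at any such state price density. This includes the groups of Example 2.2, whose members have different utilities.

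## 5. CRRA Preferences and Other Special Cases

### 5.1 CRRA preferences

Let $u_\gamma(c)=(c^\gamma-1)/\gamma$ for $\gamma<1$, with $u_0=\log$.

**Theorem 5.1.** In Theorem 4.1, suppose that $U_k(t,s,c)=h_k(t,s)\,u_{\gamma_k}(c)$ for every type. Then there is an equilibrium with $\mathbb H=\mathbb G$, in which spending is linear in wealth and no lottery is ever prescribed. In particular (P2) applies at every date and every wealth, and each type may consist of a single household.

*Proof.* We claim that the sets $\mathcal S(i,B)$ built in Appendix B are rays $\{\theta\sigma:\theta>0\}$, and that the generator $\sigma$ with $\lambda(\sigma)=1$ depends continuously on $\mu$. This is clear at the last date.

Suppose that it holds at a child $(i+1,B')$, with generator $\sigma$. Multiplying $\sigma$ by $\theta$ multiplies spending by $\kappa=\theta^{1/(\gamma-1)}$. With $Y=E[\int_{t_{i+1}}^Th(t_{i+1},s)(c^\sigma_s)^\gamma ds\,|\,B']$ we get
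$$J_i(\theta\sigma)-\lambda X(\theta\sigma)=J_i(\sigma)+Y\,u_\gamma(\kappa)-\lambda\kappa X(\sigma).$$
The unique maximizer is $\theta=\lambda X(\sigma)/Y$. It is linear in $\lambda$ and continuous in $\mu$, which proves the claim.

Now keep only the functions $A^{k,*}$ in $\mathcal Z$. The maps $z(p)$ and $\psi(p)$ are continuous, so Step 2 needs no partition of unity, and each $\mu^n(\omega)$ is a Dirac mass. Dirac masses form a closed set. Hence $\mu$ is almost surely a Dirac mass, and $\mathbb H=\mathbb G$.

The proof of (L3) in Step 4 applies to any two multiples of $\Lambda^{k,*}$. Its positive rational multiples therefore form a ladder. The policy built from this ladder in Appendix A assigns to the wealth $x$ at date $t$ the plan $(x/X^{c^k}_t)\,c^k$. Step 5 is unchanged. $\square$

### 5.2 Production without aggregate risk

Let $\mathcal F_T$ be trivial. A firm chooses its output in a nonempty closed convex set $Q\subset L^2(0,T)$, whose elements satisfy $0\le q\le\bar q$ for a constant $\bar q$. Type $k$ owns a share $\vartheta_k\ge0$ of the firm, with $\sum_k\vartheta_k=1$.

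An example is the neoclassical technology with irreversible investment $\iota$ and a concave increasing production function $\Phi\ge0$:
$$0\le q\le\Phi(\mathsf K)-\iota,\qquad \iota\ge0,\qquad \dot{\mathsf K}=\iota-\delta\mathsf K,\qquad \mathsf K_0>0\text{ given}.$$

**Theorem 5.2.** Under the assumptions of Theorem 4.1, with $\mathcal F_T$ trivial, there are $q^*\in Q$ and a competitive equilibrium for the endowments $w^k+\vartheta_kq^*$ such that $\mathbb G$ is trivial and $q^*$ maximizes the profit $\int_0^T\xi q\,ds$ over $Q$.

*Proof.* Let $H(s,y,\mu)$ be the price at which the left side of (4.1) equals $y$. It is continuous in $(y,\mu)$ and strictly decreasing in $y$. The strictly concave functional
$$q\mapsto\int_0^T\!\!\int_0^{q_s}H(s,w_s+y,\mu)\,dy\,ds$$
has a unique maximizer $q(\mu)$ on the weakly compact set $Q$. Put $\Xi_s(\mu)=H(s,w_s+q_s(\mu),\mu)$. The first-order condition says that $q(\mu)$ maximizes profit at this price.

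Let $\mu_n\to\mu$, and write $q_n=q(\mu_n)$ and $q=q(\mu)$. Adding the two profit inequalities gives $\int(\Xi(\mu_n)-\Xi(\mu))(q_n-q)\,ds\ge0$. For each $s$, $H(s,\cdot,\mu_n)\to H(s,\cdot,\mu)$ locally uniformly, and the convergence is bounded. Therefore
$$\int_0^T\big[H(s,w+q,\mu)-H(s,w+q_n,\mu)\big](q_n-q)\,ds\to0,$$
the integrand being nonnegative. Strict monotonicity gives $q_n\to q$ in measure.

Hence $\Xi$ is bounded above and away from zero, and is continuous in $\mu$ for convergence in measure. The functions $D$ and $\Psi_k$, the latter with $w^k+\vartheta_kq(\mu)$ in place of $w^k$, remain continuous.

The proof of Theorem 4.1 now applies. The $\mu^n$ are deterministic, so their limit is too, and $\mathbb G$ is trivial. In Step 5 we use $w\le w+q\le w+\bar q$. $\square$

### 5.3 Asset prices

**Proposition 5.3.** In Theorem 4.1, let $w$ be an Itô process with martingale part $\int\Sigma\cdot dW$, where $W$ is an $\mathbb F$-Brownian motion. Let each $I_k$ be $C^{1,2}$ on $[0,T]\times(0,\infty)$, with $\partial_yI_k<0$. In the equilibrium constructed above there is a short rate $r$ such that
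$$\frac{d\xi_t}{\xi_t}=-r_t\,dt-\frac{\Sigma_t}{\mathcal T_t}\cdot dW_t,\qquad \mathcal T_t=\sum_kE\Big[-\frac{u_k'}{u_k''}(t,c^k_t)\,\Big|\,\mathcal G_t\Big].$$

So the market price of risk is the volatility of aggregate consumption divided by aggregate risk tolerance, as in [5]. Risks orthogonal to $W$ carry no premium.

*Proof.* We have $\xi_t=H(t,w_t)$, where $H(t,\cdot)$ is the inverse of the left side of (4.1) and is $\mathcal G_t$-measurable. On each path, $H$ is locally Lipschitz in $t$ and has two jointly continuous derivatives in its second variable $y$. Also $H_y(t,w_t)=-\xi_t/\mathcal T_t$.

Along a partition, write the increments of $\xi$ as
$$\big[H(t_{i+1},w_{t_{i+1}})-H(t_i,w_{t_{i+1}})\big]+\big[H(t_i,w_{t_{i+1}})-H(t_i,w_{t_i})\big].$$
The process $W$ is still a Brownian motion in $\mathbb G$. As in the proof of Itô's formula, the sum of the second terms tends to $\int H_y\,dw+\frac12\int H_{yy}\,d\langle w\rangle$. The sum of the first terms therefore converges too, and its limit has Lipschitz paths. $\square$

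## 6. A Couple with No Representative Household

Consider one type of household, a couple as in Example 2.2, with no mortality and equal constant Pareto weights. The first member discounts at the rate $\rho>0$ and the second at the rate zero. Thus $n_1=n_2=1$, $h_1(t)=e^{-\rho t}$ and $h_2=1$.

**Theorem 6.1.** For all $T,\rho>0$ there are $\eta>0$ and smooth strictly concave utilities $u_1,u_2$, with relative risk aversions bounded above and away from zero, for which the following holds. For every filtration as in Section 2.1 and every endowment with $|\log w|\le\eta$, competitive equilibria exist, but in none of them do the households spend $w$.

Identical couples must therefore end up spending different amounts. An economy made of one such couple has no equilibrium, even with sunspots. Brownian risk does not help, since $w_t=\exp(\eta\tanh W_t)$ is allowed.

*Proof.* Let $0<\eta<1$. Choose a smooth $\chi:(0,\infty)\to(0,1)$ with
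$$\chi(c)=1-\tfrac{\eta}{2}c\quad(c\le1),\qquad \chi(c)=\tfrac{\eta}{4}c^{-1/2}\quad(c\ge1+\tfrac\eta2).$$
This is the impatient member's share of marginal spending. Put $c_1(c)=\int_0^c\chi$ and $c_2(c)=c-c_1(c)$. Both are increasing bijections of $(0,\infty)$. Define $u_j$ by $u_j(c_j(c))=g_j(c)$, where
$$g_1(c)=\int_1^c\frac{\chi(y)}y\,dy,\qquad g_2(c)=\log c-g_1(c).$$

Then $u_j'(c_j(c))=1/c$, so $(c_1,c_2)$ is the division that the couple chooses. The relative risk aversions $c_j/(c\,c_j')$ have positive finite limits at $0$ and at $\infty$. We obtain
$$U(t,s,c)=e^{-\rho(s-t)}g_1(c)+g_2(c),\qquad g_1\le\eta,\qquad g_2\ge-\eta.$$
Assumption 2.1 holds, so equilibria exist.

The bound on $g_1$ gives the following inequality for $\delta=0$, and the bound on $g_2$ gives it for $\delta=\rho$:
$$U(t,r,c)\ge e^{-\delta(s-t)}U(s,r,c)-\rho\eta(s-t),\qquad t\le s\le r.\tag{6.1}$$

Suppose that in some equilibrium the households spend $w$, and let $x=X_0^w$. Let $c$ be any plan with $X^c_0=x$. Put $V(t)=E\,v(t,X^c_t)$ for $t<T$, and $V(T)=0$. Let $s=(t+\epsilon)\wedge T$. Applying (6.1) to both terms in the definition of $G^c$ gives
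$$V(t)\ge E\int_t^se^{-\delta(r-t)}\log c_r\,dr+e^{-\delta(s-t)}V(s)-\rho\eta T(s-t)-E[G^c(t,\epsilon)^+].\tag{6.2}$$

By (P3), averaging over $\tau$, we can choose $\tau\in(0,\epsilon)$ such that
$$\sum_{i\ge0:\ \tau+i\epsilon<T}E[G^c(\tau+i\epsilon,\epsilon)^+]\to0\quad\text{as }\epsilon\downarrow0.$$
No lottery is prescribed at $(0,x)$, so $E[G^c(0,\tau)^+]\to0$ by (P2). Multiply (6.2) by $e^{-\delta t}$, add over the partition $0,\tau,\tau+\epsilon,\dots,T$, and let $\epsilon\downarrow0$. Since $V(0)=E\int_0^TU(0,s,w_s)\,ds\le\eta T$, we get
$$E\int_0^Te^{-\delta s}\log c_s\,ds\le\eta\,(T+\rho T^2),\qquad\delta\in\{0,\rho\}.\tag{6.3}$$

Thus, at the same prices, the endowment is nearly optimal for two logarithmic investors with different discount rates. We show that this is impossible.

Let $\nu_\delta$ be the probability density on $[0,T]$ proportional to $e^{-\delta s}$. Let $\nu=\xi w/x$, which is a probability density with respect to $ds\otimes dP$. Apply (6.3) to the plan $c=x\nu_\delta/\xi$. Since $|\log w|\le\eta$,
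$$E\int_0^T\nu_\delta\log\frac{\nu_\delta}{\nu}\,ds\le C(\rho,T)\,\eta.$$
Pinsker's inequality gives $\|\nu_\delta-\nu\|_{L^1}\le\sqrt{2C(\rho,T)\eta}$ for both values of $\delta$. Hence
$$\|\nu_0-\nu_\rho\|_{L^1}\le2\sqrt{2C(\rho,T)\eta}.$$
The left side is positive and does not depend on $\eta$. For small $\eta$ this is a contradiction. $\square$

## 7. Conclusion and future research

We have shown that markets can clear in continuous time among households that cannot commit, including groups whose members have different utilities. Two features of the classical theory change. The Pareto weights of the households drift over time, at a speed bounded by their discount rates. And a population of identical households need not behave like any one of them.

Several questions remain. We have not proved uniqueness, of prices or of policies. We do not know whether the public sunspot can be removed when the filtration is Brownian, even for CRRA utilities. We also do not know whether (P3) can be strengthened to hold at every date. An infinite horizon and uninsurable income would need new ideas, since both remove the compactness on which Section 4 relies.

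## 8. Appendix

### Appendix A: Proof of Lemma 3.2

**The rule.** Let $\mathcal L_t$ be the set of almost sure uniform limits on $[t,T]$ of sequences $\Lambda^{a_n}$. Here the $a_n$ are $\mathcal H_t$-measurable indices with $t_{a_n}\le t$, and the $\Lambda^{a_n}$ are moderate with a common $\Gamma$. Let $\mathcal P_t$ be the set of corresponding plans. Property (R1) is clear.

Members of $\mathcal L_t$ have $L$-Lipschitz logarithms. By dominated convergence, any two of them, $\Lambda$ and $\Lambda'$, satisfy (L2) and (L3). From (L2) and the continuity of the multipliers,
$$c\le c'\ \text{ and }\ \Lambda\ge\Lambda'\ \text{ on }[t,T],\quad\text{on the event }\{X_t\le X'_t\}.\tag{A.1}$$
This gives (R2).

By (2.1) and the inequalities of Jensen and Doob, there is one $\Gamma$ such that, for all $t$ and all $\Lambda\in\mathcal L_t$,
$$\frac{X_t}{T-t}\le\Gamma\Lambda_t^{-1/m}\ \text{ if }\Lambda_t\ge1,\qquad \frac{X_t}{T-t}\ge\Gamma^{-1}\Lambda_t^{-1/m}\ \text{ if }\Lambda_t\le1.\tag{A.2}$$

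Let $x$ be a wealth at $t$. Call a rung with $t_a\le t$ *poor* if $X^a_t\le x$, and *rich* if $X^a_t\ge x$. Both kinds exist, by (L1) and (A.2). By (A.1) and (L1),
$$\lambda\triangleq\inf_{a\text{ poor}}\Lambda^a_t=\sup_{a\text{ rich}}\Lambda^a_t.$$
By (A.2), $\lambda$ is moderate. If $x=X^c_t$ for a fixed plan $c$, then $x/(T-t)$ is moderate uniformly in $t$, and so is $\lambda$.

Put
$$\alpha_t=\sup_{a\text{ poor}}X^a_t,\qquad\beta_t=\inf_{a\text{ rich}}X^a_t,\qquad\Lambda^-=\inf_{a\text{ poor}}\Lambda^a,\qquad\Lambda^+=\sup_{a\text{ rich}}\Lambda^a.\tag{A.3}$$
Choose $\mathcal H_t$-measurable poor indices $a_n$ with $X_t^{a_n}\uparrow\alpha_t$ and $\Lambda_t^{a_1}\le2\lambda$. By (A.1) the $\Lambda^{a_n}$ decrease. Being equicontinuous, they converge uniformly to a member of $\mathcal L_t$ with wealth $\alpha_t$. By (A.1) this limit lies below every poor rung, so it equals $\Lambda^-$.

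In the same way $\Lambda^+\in\mathcal L_t$, with wealth $\beta_t$. No rung has wealth in $(\alpha_t,\beta_t)$, and hence no limit of rungs does. So the corresponding plans $c^\pm$ form a bracket, which proves (R3).

The two plans start with the same multiplier:
$$\Lambda_t^-=\Lambda_t^+=\lambda.$$
Averaging (L3) over the brackets of $x$ and $x'$ therefore gives (P1). Averaging it over the bracket of $x$ alone gives (3.1).

**The gain from a deviation.** Fix a plan $c$. Use the notation above with $x=X^c_t$, and let $s=(t+\epsilon)\wedge T$. From now on $\Gamma$ and $C$ may depend on $c$, but not on $t$ or $\epsilon$.

Put $\phi(y)=f(t,s,y)-\lambda y$, and for a plan $d$ put
$$R(d)=\int_t^s\big[U(t,r,d_r)-\lambda\xi_rd_r\big]\,dr.$$
By (R1), (R2) and the equality $X^c_t=\sum\pi^\pm X_t^\pm$,
$$G^c(t,\epsilon)=\sum_\pm\pi^\pm E_t\big[R(c)-R(c^\pm)+\phi(X^c_s)-\phi(X_s^\pm)\big].\tag{A.4}$$

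For $d=c$ and $d=c^\pm$, the integrand of $R(d)$ differs from $u(r,d_r)-\Lambda_r^\pm\xi_rd_r$ by at most $\Gamma\epsilon$. This follows from (2.3) and the Lipschitz property. The latter expression is maximized by $d_r=c_r^\pm$. Therefore
$$R(c)-R(c^\pm)\le\Gamma\epsilon^2.\tag{A.5}$$
If $s=T$, the terms in $\phi$ vanish and $E[G^c(t,\epsilon)^+]\le C\epsilon^2$. We now assume that $s<T$.

Take two members of $\mathcal L_s$. On the event $\{X_s\le X_s'\}$ their plans are ordered, by (A.1). Using (L3) in both directions and then (2.2), we find on that event
$$e^{-L\epsilon}\Lambda_s'\,(X_s'-X_s)\le J'(t,s)-J(t,s)\le e^{L\epsilon}\Lambda_s\,(X_s'-X_s).\tag{A.6}$$

Consider four members of $\mathcal L_s$: the restrictions of $\Lambda^\pm$, and the bracket of $X^c_s$ at date $s$. Their wealths are $X_s^-\le X_s^+$ and $\alpha_s\le\beta_s$. For each state, interpolate $\phi$ linearly between these four points. Since $X^\pm_s\notin(\alpha_s,\beta_s)$, the interpolant is affine on $[\alpha_s,\beta_s]$ and takes the correct value at $X^c_s$. We still call it $\phi$.

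Let $\kappa=\lambda(e^{2L\epsilon}-1)$, so that $\kappa\le\Gamma\epsilon$. By (A.1) and (A.6), $\phi'\le\kappa$ to the right of $X_s^-$, and $\phi'\ge-\kappa$ to the left of $X_s^+$. The point $\bar X_s=\sum\pi^\pm X_s^\pm$ lies between $X^-_s$ and $X^+_s$. Hence
$$\phi(X^c_s)-\phi(\bar X_s)\le\kappa\,|X^c_s-\bar X_s|.\tag{A.7}$$

On $[X_s^-,X_s^+]$ we have $|\phi'|\le\kappa$. Moreover $\phi'$ is constant there outside a set of length at most $|X_s^--\alpha_s|+|X_s^+-\beta_s|$. Subtracting the affine function with that constant slope, we obtain
$$\phi(\bar X_s)-\sum_\pm\pi^\pm\phi(X_s^\pm)\le2\kappa\,\big(|X_s^--\alpha_s|+|X_s^+-\beta_s|\big).\tag{A.8}$$
On $\mathcal N_t(x)$ the left side of (A.8) is zero.

**Conclusion.** By (A.4), (A.5), (A.7) and the Cauchy–Schwarz inequality,
$$E\big[G^c(t,\epsilon)^+1_{\mathcal N_t(x)}\big]\le C\epsilon\,\big(\epsilon+\|X^c_s-\bar X_s\|_2\big).$$
Wealth processes are right-continuous and dominated, and $\bar X_t=X^c_t$. So the norm tends to zero, which proves (P2).

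Without the indicator, (A.8) adds four terms inside the parentheses:
$$\|X_s^--X_t^-\|_2+\|X_s^+-X_t^+\|_2+\|\alpha_s-\alpha_t\|_2+\|\beta_s-\beta_t\|_2.$$
All these norms are bounded uniformly in $t$ and $\epsilon$. They are measurable in $t$, because (A.3) involves only countable suprema and infima.

The first two, and $\|X^c_s-\bar X_s\|_2$, tend to zero for each $t$. Their integrals over $t$ therefore tend to zero. The integrals of the last two tend to zero by the continuity of translations in $L^2(dt\otimes dP)$, applied to the measurable processes $\alpha$ and $\beta$. This proves (P3). $\square$

### Appendix B: Proof of Lemma 4.2

We use backward induction on $i$. At the last date, let $\mathcal S$ consist of all positive numbers. Property (d) holds because $I(s,\lambda\xi_s)$ maximizes $u(s,c)-\lambda\xi_sc$.

Suppose that the sets of date $i+1$ have been built. Fix a node $(i,B)$ and a child $(i+1,B')$, and write $\mathcal S'=\mathcal S(i+1,B')$. Let $\sigma\ge\sigma'$ be distinct elements of $\mathcal S'$. Then $c^\sigma\le c^{\sigma'}$ and $X(\sigma)<X(\sigma')$.

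The first arguments of $U$ in $J_i$ and $J_{i+1}$ differ by at most $\Delta$. So (d), used in both directions, and (2.2) give
$$e^{-L\Delta}\lambda(\sigma')\le\frac{J_i(\sigma')-J_i(\sigma)}{X(\sigma')-X(\sigma)}\le e^{L\Delta}\lambda(\sigma).\tag{B.1}$$

For $\lambda>0$, consider the maximization of $J_i-\lambda X$ over $\mathcal S'$. By (a), (b) and (B.1), an element with first value above $\lambda e^{L\Delta}$ does no better than one with first value $\lambda e^{L\Delta}$. Likewise, an element with first value below $\lambda e^{-L\Delta}$ does no better than one with first value $\lambda e^{-L\Delta}$.

The elements with first value between these bounds form a compact set, by closedness and (c). The objective is continuous. So there is a global maximizer in this set. Choose one and call it $\sigma_{B'}(\lambda)$.

If $\lambda<\lambda'$, adding the two optimality inequalities gives $X(\sigma_{B'}(\lambda))\ge X(\sigma_{B'}(\lambda'))$. Since $\mathcal S'$ is totally ordered and $X$ is strictly decreasing on it, $\sigma_{B'}(\lambda)\le\sigma_{B'}(\lambda')$.

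Let $\sigma(\lambda)$ take the value $\lambda$ at $(i,B)$ and continue with $\sigma_{B'}(\lambda)$ at each child. The family $\{\sigma(\lambda):\lambda>0\}$ satisfies (a), (b) and (c).

For any step multiplier from $(i,B)$, the quantity $J_i-\lambda X$ is the sum of
$$E\Big[\int_{t_i}^{t_{i+1}}\big(u(s,c_s)-\lambda\xi_sc_s\big)\,ds\,\Big|\,B\Big]$$
and the conditional average of $J_i-\lambda X$ over the children. Among the multipliers whose restrictions lie in the sets $\mathcal S(i+1,B')$, the multiplier $\sigma(\lambda)$ maximizes each of these terms. This gives (d).

Finally, let $\mathcal S(i,B)$ be the closure of this family in the set of step multipliers. Properties (a) to (d) pass to the closure. $\square$

## References

[1] S. N. Afriat, The construction of utility functions from expenditure data, *Int. Econ. Rev.* 8 (1967).

[2] A. Banerjee and S. Mullainathan, The shape of temptation: implications for the economic lives of the poor, NBER Working Paper 15973 (2010).

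[3] R. J. Barro, Ramsey meets Laibson in the neoclassical growth model, *Quart. J. Econ.* 114 (1999).

[4] T. Björk, M. Khapko and A. Murgoci, Time inconsistent stochastic control in continuous time: theory and examples, arXiv:1612.03650.

[5] D. T. Breeden, An intertemporal asset pricing model with stochastic consumption and investment opportunities, *J. Financial Econ.* 7 (1979).

[6] R. Carmona, F. Delarue and D. Lacker, Mean field games with common noise, *Ann. Probab.* 44 (2016).

[7] S. Chatterjee and B. Eyigungor, Continuous Markov equilibria with quasi-geometric discounting, *J. Econ. Theory* 163 (2016).

[8] L. J. Cromme and I. Diener, Fixed point theorems for discontinuous mapping, *Math. Programming* 51 (1991).

[9] D. Duffie and W. Zame, The consumption-based capital asset pricing model, *Econometrica* 57 (1989).

[10] I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, arXiv:math/0604264.

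[11] I. Ekeland, O. Mbodji and T. A. Pirvu, Time consistent portfolio management, *SIAM J. Financial Math.* 3 (2012); arXiv:1008.3407.

[12] I. Ekeland and T. A. Pirvu, Investment and consumption without commitment, *Math. Financ. Econ.* 2 (2008).

[13] T. Gabrieli and S. Ghosal, Non-existence of competitive equilibria with dynamically inconsistent preferences, *Econ. Theory* 52 (2013).

[14] C. Harris, P. Reny and A. Robson, The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization, *Econometrica* 63 (1995).

[15] P. J.-J. Herings and K. I. M. Rohde, Time-inconsistent preferences in a general equilibrium model, *Econ. Theory* 29 (2006).

[16] J. Jacod and J. Mémin, Sur un type de convergence intermédiaire entre la convergence en loi et la convergence en probabilité, *Séminaire de Probabilités XV*, Lecture Notes in Math. 850 (1981).

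[17] I. Karatzas, J. P. Lehoczky and S. E. Shreve, Existence and uniqueness of multi-agent equilibrium in a stochastic, dynamic consumption/investment model, *Math. Oper. Res.* 15 (1990).

[18] M. Khapko, Asset pricing with dynamically inconsistent agents, *Finance Stoch.* 27 (2023).

[19] Q. Lü, B. Ma and H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.

[20] Q. Lü, B. Ma and H. Wang, Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations, arXiv:2612.35173.

[21] E. G. J. Luttmer and T. Mariotti, Subjective discounting in an exchange economy, *J. Polit. Econ.* 111 (2003).

[22] E. G. J. Luttmer and T. Mariotti, Efficiency and equilibrium when preferences are time-inconsistent, STICERD Discussion Paper TE/446 (2003).

[23] E. G. J. Luttmer and T. Mariotti, Competitive equilibrium when preferences change over time, *Econ. Theory* 27 (2006).

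[24] O. Mbodji, Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.

[25] R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, *J. Econ. Theory* 3 (1971).

[26] S. F. Richard, Optimal consumption, portfolio and life insurance rules for an uncertain lived individual in a continuous time model, *J. Financial Econ.* 2 (1975).
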